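\documentclass[preprint,amsmath,amssymb,aps]{revtex4}
\newtheorem{theorem}{Theorem}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\cu}{\chi^2_{\rm usual}}

\begin{document}

\title{Sample size effects in two-stage fitting of correlated Gaussian data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many analyses make a large number of correlated fits to the same $N$ samples and then fit a model to the $M$ resulting parameters. We treat this problem for independent Gaussian samples and linear fits with at most $d$ degrees of freedom each. The correlations between fits are unknown, and the total number of data points may far exceed $N$. A rescaled jackknife estimates the covariance matrix of the parameters with relative bias $O(\log(6M/\lambda)/(N-d))$ in every direction, provided this quantity is small; here $\lambda$ is the smallest eigenvalue of their correlation matrix. This does not suffice for the second fit. For fits of equal size, with $M+d$ at most a fixed fraction of $N$ and under a nondegeneracy condition, its $\chi^2$ approaches Hotelling's distribution for all correlations if and only if $M\min(M,d)^2=o(N^2)$. Beyond this threshold no correction factor repairs it. We give a modified second stage whose tests and confidence sets are valid at finite $N$ for all correlations. For well conditioned problems with $M=o(N)$, $d$ at most a fixed fraction of $N$, and a fixed number of final parameters, it loses arbitrarily little in the limit against a Gaussian fit with known covariance matrix.
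\end{abstract}

\maketitle

\section{Introduction}

The final numbers of a lattice QCD calculation seldom come from a single fit. Many correlators measured on the same configurations are fitted separately, each with its own sample covariance matrix, and the masses and amplitudes are then fitted to an extrapolation formula. Toussaint and Freeman \cite{TF} calculated how a finite number of samples biases the estimated variance of a parameter, and gave factors that correct the bias. Their stated motive was the second fit, whose $\chi^2$ is distorted when the errors on hundreds of inputs are biased. Their calculation treats one fit at a time. It leaves open the covariances between different fits and the distribution of the second $\chi^2$. Both depend on the correlations among all the data, whose sample covariance matrix is usually singular.

We address both questions for $N$ independent Gaussian samples and linear fits. Let the first stage produce $M$ parameters, from fits with at most $d$ degrees of freedom.

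First, one version of the correction in Ref.~\cite{TF} extends to the whole covariance matrix. Its relative bias in every direction is at most $70\log(6M/\lambda)/(N-d)$ whenever this is at most one, where $\lambda$ is the smallest eigenvalue of the parameters' correlation matrix (Theorem~\ref{th1}). Without the correction the estimate can be too large by a factor of order $Md/N$.

Second, a nearly unbiased covariance matrix need not give a correct goodness of fit. For fits of equal size, with $M+d$ at most a fixed fraction of $N$ and under a nondegeneracy condition, the threshold for its validity is $M\min(M,d)^2=o(N^2)$. Beyond it, no table or factor depending on $N$, $M$ and $d$ can calibrate this statistic (Theorem~\ref{th2}).

Third, a small change in the second stage gives tests and confidence sets that are valid at finite $N$ whatever the correlations (Theorem~\ref{th3}). No samples are withheld from the first stage and no random numbers are used. For well conditioned problems with $M=o(N)$, $d$ at most a fixed fraction of $N$, and a fixed number of final parameters, the error bars and local power come arbitrarily close to those of a Gaussian fit with known covariance matrix, or improve on them (Theorem~\ref{th4}).

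For a single fit the exact theory goes back to Rao \cite{Rao} and is widely used in cosmology \cite{DS,Percival}. Lattice treatments include Refs.~\cite{Michael,BS,CEK}. Combining \emph{independent} data sets with estimated covariances is a Behrens--Fisher problem \cite{EO,QZ}; here the fits share their samples. The rescaling in Theorem~\ref{th1} is that of generalized cross-validation. Bellec et al.\ \cite{Bellec} use it for pairs of regression estimators, with error bounds for individual entries. Such bounds do not control the small eigenvalues of a large matrix, and these are what a second fit uses. Our counting of polynomial degrees is in the spirit of Efron and Stein \cite{ES}. Theorem~\ref{th3} is a short application of three known ideas: the rotation principle of L\"auter, Glimm and Kropf \cite{LGK}, evaluation of the covariance at the hypothesized parameters \cite{AR,HHY}, and the treatment of nuisance parameters by Berger and Boos \cite{BB}. The work lies in the other three theorems.

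\section{The problem}\label{sec:problem}

We have $N$ independent samples of a Gaussian data vector, and we put $n=N-1$. The first stage produces $\hat\theta_1,\ldots,\hat\theta_M$, with true values $\theta^0_m$. Each is a parameter of a linear model fitted to some components of the data by minimizing the correlated $\chi^2$. Several may come from one fit, and different fits may overlap. We assume that the first stage models are correct and that the data in any one fit have a nonsingular covariance matrix. The correlations between fits are arbitrary. The fit producing $\hat\theta_m$ has $d_m$ degrees of freedom, and $d=\max_m d_m\le N-3$. Angle brackets denote expectations.

In that fit there are $d_m$ linear combinations of the data whose means vanish for all parameter values, and there is one whose mean is $\theta_m$. Collect their sample values in an $N\times d_m$ matrix $Z_m$ and an $N$-vector $y_m$. The block formula in Sec.~II of Ref.~\cite{TF} says that $\hat\theta_m$ is the intercept in the regression of $y_m$ on $Z_m$. Let $H_m$ project onto the orthogonal complement of the columns of $Z_m$, and let $\omega=(1,\ldots,1)/\sqrt N$. The intercept and the residual vector are
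\begin{equation}
\hat\theta_m=\frac{\omega\cdot H_my_m}{\sqrt N\,\omega\cdot H_m\omega},\qquad
r_m=H_m\big(y_m-\sqrt N\,\hat\theta_m\,\omega\big).
\end{equation}

Neither changes if we recombine the columns of $Z_m$ or add them to $y_m$. For the theory we may therefore write, after choosing the unit of $\theta_m$,
\begin{equation}
y_m=\sqrt N\,\theta^0_m\,\omega+e_m,\qquad e_m=Xa_m,\qquad Z_m=XU_m .
\end{equation}
Here $X$ is an $N\times D$ matrix of independent standard normal variables, $D$ is arbitrary, and for each $m$ the matrix $(a_m,U_m)$ has orthonormal columns. The scaled errors and their covariance matrix are
\begin{equation}\label{x}
x_m=\sqrt N(\hat\theta_m-\theta^0_m)=\frac{\omega\cdot H_me_m}{\omega\cdot H_m\omega},\qquad C=\av{xx^T}.
\end{equation}

A single elimination jackknife that reuses the full sample covariance matrix of each fit estimates $C_{ml}$ by $r_m\cdot r_l/n$. We rescale this to
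\begin{equation}\label{Chat}
\hat C_{ml}=\frac{n\; r_m\cdot r_l}{(n-d_m)(n-d_l)} .
\end{equation}
On the diagonal the rescaling agrees through order $1/N^2$ with the factor $F_{reuse}$ of Ref.~\cite{TF}.

The second stage model is $\theta=A\phi$, where $A$ is $M\times p$ of rank $p<M$. Let the columns of $B$ be an orthonormal basis of the vectors orthogonal to the columns of $A$. The minimum $\chi^2$ of the second fit is
\begin{equation}
\cu=N\,\hat\theta^TB\,(B^T\hat CB)^{-1}B^T\hat\theta .
\end{equation}
A stage by stage analysis compares it with Hotelling's distribution for $j=M-p$ degrees of freedom. By this we mean the law of $NQ/(1-Q)$ for $Q\sim{\rm Beta}(j/2,(N-j)/2)$, as in Appendix~I of Ref.~\cite{TF}.

Our main object is the $N\times M$ matrix $R(\theta)$ with columns
\begin{equation}\label{R}
R_m(\theta)=L_m\big(y_m-\sqrt N\,\theta_m\,\omega\big),\qquad L_m=\frac{N}{N-d_m}H_m .
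\end{equation}
We write $R=R(\theta^0)$. Its columns $L_me_m$ depend on $X$ but not on $\omega$. All of our statistics are unchanged when $X$ and $\omega$ are multiplied by the same orthogonal matrix, and the law of $X$ is invariant under that multiplication. Therefore \emph{we may take $\omega$ to be uniform on the unit sphere and independent of $X$}.

In asymptotic statements $N\to\infty$ and the experiment may vary with $N$. The symbols $O_P$ and $o_P$ refer to boundedness and convergence in probability, and $c$ is a fixed constant in $(0,1)$. We call a sequence of experiments \emph{regular} if
\begin{equation}\label{reg}
\|(R^TR)^{-1}\|=O_P(1/N).
\end{equation}
Let $\Omega$ be the covariance matrix of one sample of $(e_1,\ldots,e_M)$ conditional on all the $Z$'s. Appendix~I shows that Eq.~(\ref{reg}) holds if $\Omega\ge c\,{\bf 1}$ and $M+d\le(1-c)N$. This puts no restriction on the correlations among the $Z$'s.

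\section{Two solvable examples}\label{sec:ex}

The first example shows that the rescaling in Eq.~(\ref{Chat}) matters even when $d/N$ is tiny. Let all the $e_m$ equal one vector $e$, and let the $Z_m$ be independent. Take $d_m=d\ge1$ for $m<M$ and $d_M=0$, and consider the average of $x_1,\ldots,x_{M-1}$ minus $x_M$. In this example $C_{ml}=1+t\,\delta_{ml}1_{m<M}$ with $t=d/(n-d-1)$, by Eqs.~(\ref{w}) and (\ref{ids}) below. The variance of our combination is thus $t/(M-1)$.

Given $e$, the mean of $r_m-r_M$ is $-(d/n)r_M$. By Jensen's inequality the uncorrected jackknife estimate has mean at least $(d/n)^2$. It is too large by a factor of at least
\begin{equation}
(M-1)\,d\,(n-d-1)/n^2 .
\end{equation}

The second example concerns $\cu$ with $p=0$ and $M+d\le(1-c)N$. Let the $e_m$ be independent, and choose $0\le j\le\min(d,M-1)$. Every $Z_m$ contains the same $d'=d-j$ columns, independent of the $e$'s, together with $j$ borrowed columns. For $m\le j+1$ these are the $e_l$ with $l\le j+1$, $l\ne m$. For $m>j+1$ they are $e_1,\ldots,e_j$. Each fit has $d$ degrees of freedom, and the distribution of its own data does not depend on $j$.

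Regress on the common columns first and on the borrowed ones afterward. The second step applies the same linear recombination to the $x_m$ and to the $r_m$. This recombination is invertible: it is block triangular, one diagonal block is an inverse sample covariance matrix with rescaled columns, and the other is the identity. It therefore leaves $T=x^T(r^Tr)^{-1}x$ unchanged, and we can ignore it.

Given the common columns, $x$ is then normal with covariance ${\bf 1}/\beta$, where $\beta\sim{\rm Beta}((N-d')/2,d'/2)$, and $\beta=1$ if $d'=0$. The matrix $r^Tr$ is an independent standard Wishart matrix with $n-d'$ degrees of freedom. Hence, with independent factors,
\begin{equation}\label{exact}
\cu=\frac{(n-d)^2}{n}\,T,\qquad T\sim\frac{\chi^2_M}{\beta\,\chi^2_{N-d'-M}} .
\end{equation}
The logarithm of $T$ is centered near
\begin{equation}\label{center}
h(d')=\log\frac{MN}{(N-d')(N-d'-M)},\qquad h(d)-h(d-j)\ge\frac{2j}{N}.
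\end{equation}
If $M\to\infty$, the central limit theorem for $\chi^2$ variables shows that $\sqrt M(\log T-h(d'))$ is asymptotically normal with mean zero and variance
\begin{equation}\label{var}
2+\frac{2M}{N-d'-M}+\frac{2Md'}{N(N-d')}\ \in\ [2,\,2+4/c].
\end{equation}
For $N=1000$, $M=400$ and $d=100$, the center of $\cu$ is $719$ for $j=0$ and $539$ for $j=100$. Hotelling's distribution gives about $667\pm61$.

\section{Expansion in Hermite polynomials}\label{sec:hermite}

We now let the number of rows of $X$ be a variable $k$, and define $H_m$, $L_m$ and $R^{(k)}$ as above with $k$ for $N$. The weight that a fit gives to the $D$ underlying variables is
\begin{equation}\label{w}
w_m^{(k)}=a_m-U_m(Z_m^TZ_m)^{-1}Z_m^Te_m,\qquad
\|w_m^{(k)}\|^2=\frac{k-1}{k-d_m-1}.
\end{equation}
For such random vectors $\|w\|^2$ means $\av{|w|^2}$. The last formula, valid for $k\ge d_m+2$, is the mean of an inverse Wishart matrix. Fix $u\in\mathbb R^M$ and put $w^{(k)}=\sum_mu_mw_m^{(k)}$.

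Let $k\ge d+3$ and let $\omega$ be a unit vector in $\mathbb R^k$. Write $w_\omega$ for $w^{(k-1)}$ evaluated on the part of $X$ orthogonal to $\omega$. It is independent of the standard normal vector $g=X^T\omega$. The rank one update formula gives
\begin{eqnarray}
w_\omega&=&w^{(k)}+\sum_mu_mU_m(Z_m^TZ_m)^{-1}Z_m^T\omega\;\frac{\omega\cdot H_me_m}{\omega\cdot H_m\omega},\label{del}\\
F(\omega)&\equiv&w_\omega\cdot g=\sum_mu_m\frac{\omega\cdot H_me_m}{\omega\cdot H_m\omega}.
\end{eqnarray}

The reflection $\omega\to(2H_m-{\bf 1})\omega$ changes the sign of the $m$th summand in Eq.~(\ref{del}). So \emph{the average of $w_\omega$ over the sphere is $w^{(k)}$}. The same reflection, and the uniformity of $H_m\omega/|H_m\omega|$ in the range of $H_m$, show that $\omega F(\omega)$ averages to $\sum_mu_mH_me_m/(k-d_m)$. So \emph{the projection of $F$ onto the linear functions on the sphere is $\omega\cdot R^{(k)}u$}. The mean square of this projection over the sphere is $|R^{(k)}u|^2/k$.

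For $k=N$ we have $F=u\cdot x$. Also, the $r_m$ are the vectors $H_me_m$ of the $n$ dimensional problem orthogonal to $(1,\ldots,1)$. Hence
\begin{equation}\label{ids}
u^TCu=\|w^{(n)}\|^2,\qquad u^T\langle\hat C\rangle u=\frac1n\av{|R^{(n)}u|^2},\qquad \av{|Ru|^2}\le N\,u^TCu ,
\end{equation}
where the last relation is Bessel's inequality.

Now expand $w^{(k)}=\sum_\ell w^{(k)}_{[\ell]}$ in Hermite polynomials of total degree $\ell$ in $X$. Rotations of the rows preserve the degree. Thus each term is rotation invariant, and $w^{(k)}_{[\ell]}$ is the $O(k)$ average of $w^{(k-1)}_{[\ell]}$. Contributions of different degrees also stay orthogonal after projection onto spherical harmonics in $\omega$. We need two estimates.

\emph{Low degrees depend weakly on $\omega$.} Replace $w^{(k-1)}$ by $w=w^{(k-1)}_{[\ell]}$ in the definitions of $w_\omega$ and $F$. Let $g_1,\ldots,g_{k-1}$ be the rows of $X$ in an orthonormal basis orthogonal to $\omega$, and let $J_i=\partial w/\partial g_i$. Then $\sum_i\av{\|J_i\|_F^2}=\ell\|w\|^2$, where $\|\cdot\|_F$ is the Frobenius norm. Turning $\omega$ toward the $i$th basis vector moves $g$ with velocity $g_i$ and moves $g_i$ with velocity $-g$. The derivatives are
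\begin{equation}
\partial_iw_\omega=-J_ig,\qquad
\partial_iF=(g_i\cdot w-\tr J_i)-(g^TJ_ig-\tr J_i).
\end{equation}
The two brackets are uncorrelated. By Gaussian integration by parts their mean squares are $\|w\|^2+\av{\tr J_i^2}$ and $\av{\|J_i\|_F^2+\tr J_i^2}$. Since $\tr J_i^2\le\|J_i\|_F^2$,
\begin{equation}
\av{|\nabla_\omega w_\omega|^2}=\ell\|w\|^2,\qquad
\av{|\nabla_\omega F|^2}\le(k-1+3\ell)\|w\|^2,\qquad \av{F^2}=\|w\|^2 .
\end{equation}
Spherical harmonics of degrees $1$, $2$ and $3$ have Laplacian eigenvalues $k-1$, $2k$ and $3k+3$. As $w_\omega$ is even in $\omega$ and $F$ is odd, it follows that
\begin{equation}\label{low}
\|\mbox{nonconstant part of }w_\omega\|^2\le\frac{\ell}{2k}\|w\|^2,\qquad
\|\mbox{nonlinear part of }F\|^2\le\frac{3\ell}{2k+4}\|w\|^2 .
\end{equation}
These norms include the average over $\omega$.

\emph{High degrees shrink when a sample is added.} Let $f$ be an $O(k)$ invariant function of Hermite degree $\ell\ge2$ and norm one. (There is none of degree one.) Identify it with a symmetric tensor in $(\mathbb R^k\otimes\mathbb R^D)^{\otimes\ell}$, and let $\pi_a$ be $\omega\omega^T$ acting on the $a$th $\mathbb R^k$ index. Integrating out $g=X^T\omega$ is the projection $\Pi=\prod_a({\bf 1}-\pi_a)$.

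Since $f$ is invariant, its matrix elements may be averaged over $\omega$. This replaces $\pi_a$ by $1/k$, and for $a\ne b$ it replaces $\pi_a\pi_b$ by
\begin{equation}
\frac{{\bf 1}+S_{ab}+k\,T_{ab}}{k(k+2)} .
\end{equation}
Here $S_{ab}$ exchanges the two indices and $T_{ab}$ projects them onto the unit tensor $\delta_{ij}/\sqrt k$. For distinct $a,b,b'$ we have $T_{ab}T_{ab'}T_{ab}=T_{ab}/k^2$, so $\|T_{ab}T_{ab'}\|=1/k$. The norm of $\sum_{b\ne a}T_{ab}$ equals that of the block matrix $(T_{ab}T_{ab'})_{bb'}$, and is therefore at most $1+(\ell-2)/k$. For $\nu=\sum_a\pi_a$ we obtain
\begin{equation}
f\cdot\nu f=\ell/k,\qquad f\cdot\nu^2f\le\ell(2k+3\ell)/k^2 .
\end{equation}
Because $\nu=({\bf 1}-\Pi)\nu$, the Cauchy--Schwarz inequality gives $\|({\bf 1}-\Pi)f\|^2\ge\ell/(2k+3\ell)$.

If $\bar f$ is the $O(k)$ average of a function $f'$ with $\Pi f'=f'$, then $\|\bar f\|^2=\bar f\cdot f'\le\|\Pi\bar f\|\,\|f'\|$. Applying the last bound to each component of the weights yields
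\begin{equation}\label{high}
\|w^{(k)}_{[\ell]}\|^2\le\Big(1-\frac{\ell}{2k+3\ell}\Big)\|w^{(k-1)}_{[\ell]}\|^2 .
\end{equation}

\section{Estimates of the parameters' covariance}

We use Eq.~(\ref{high}) on one fit at a time and Eq.~(\ref{low}) on their combination. Let $\lambda>0$ be the smallest eigenvalue of the correlation matrix $C_{ml}/\sqrt{C_{mm}C_{ll}}$. Assume $N-d\ge10$, and write $w=w^{(n-1)}$.

Take $k=n$ in the previous section. By Eq.~(\ref{ids}), $\|w\|^2-u^TCu$ is the squared norm of the nonconstant part of $w_\omega$, and $\|w\|^2-u^T\langle\hat C\rangle u$ is that of the nonlinear part of $F$. By Eq.~(\ref{low}) both lie between zero and
\begin{equation}\label{sum}
\sum_\ell\min\Big(1,\frac{3\ell}{2n}\Big)\|w_{[\ell]}\|^2\le\frac3{2n}\sum_{\ell=1}^N\|w_{[\ge\ell]}\|^2 ,
\end{equation}
where $w_{[\ge\ell]}$ is the sum of the terms of degree at least $\ell$.

Put $k_0=d+\lceil(N-d)/2\rceil$. Equation~(\ref{w}) gives $\|w_m^{(k_0)}\|^2\le2C_{mm}$. There are at least $(N-d)/4$ steps from $k_0$ to $n-1$. For $\ell\le N$, Eq.~(\ref{high}) shows that each step multiplies the squared norm of the part of degree at least $\ell$ by at most $e^{-\ell/5N}$. By the triangle and Cauchy--Schwarz inequalities,
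\begin{equation}
\|w_{[\ge\ell]}\|^2\le2M\,e^{-\ell(N-d)/20N}\sum_mu_m^2C_{mm}
\le\frac{2M}{\lambda}\,e^{-\ell(N-d)/20N}\,\|w\|^2 .
\end{equation}
The last step uses $\lambda\sum_mu_m^2C_{mm}\le u^TCu\le\|w\|^2$. The left side is also at most $\|w\|^2$. So Eq.~(\ref{sum}) is at most $\|w\|^2$ times
\begin{equation}
\frac3{2n}\int_0^\infty\min\Big(1,\frac{2M}\lambda e^{-t(N-d)/20N}\Big)dt
=\frac{30N}{n}\,\frac{1+\log(2M/\lambda)}{N-d}\le\frac{35\log(6M/\lambda)}{N-d}.
\end{equation}
Call the right side $\epsilon/2$. Both $u^TCu$ and $u^T\langle\hat C\rangle u$ lie between $(1-\epsilon/2)\|w\|^2$ and $\|w\|^2$. Since $\epsilon\le1$ implies $N-d\ge10$, we have proved the following.

\begin{theorem}\label{th1}
In the setting of Sec.~\ref{sec:problem}, for any $M$ and any correlations between the fits, suppose that $\lambda>0$ and
\[
\epsilon=\frac{70\log(6M/\lambda)}{N-d}\le1 .
\]
Then $(1-\epsilon)C\le\langle\hat C\rangle\le(1+\epsilon)C$ as quadratic forms.
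\end{theorem}

Thus the relative bias vanishes for every linear combination of the parameters as long as $M/\lambda=e^{o(N-d)}$. In the first example of Sec.~\ref{sec:ex} one has $1/\lambda\le2MN$, so a factor of order $Md/N$ is replaced by $1+O(\log(MN)/(N-d))$. The relative bias of a single diagonal element is $-d_m/((n-1)(n-d_m))$. For $d$ proportional to $N$ the order of $\epsilon$ is therefore optimal apart from the logarithm. We have not tried to reduce the constant.

\section{Goodness of fit in the second stage}\label{sec:gof}

Let $\Gamma$ be a fixed matrix with $M$ rows and orthonormal columns. Define
\begin{equation}
Q_\Gamma(\theta)=\mbox{squared length of the projection of $\omega$ on the columns of }R(\theta)\Gamma .
\end{equation}
We write $Q_I$ when $\Gamma$ is the identity. When $R$ has full rank, put
\begin{equation}
G=G_\Gamma=\Gamma(\Gamma^TR^TR\,\Gamma)^{-1}\Gamma^T,\qquad P=RGR^T,\qquad s=R^T\omega,\qquad v=Gs .
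\end{equation}
Then $Q\equiv Q_\Gamma(\theta^0)=\omega\cdot P\omega=s^TGs$. The projection $P$ is independent of $\omega$, so $Q\sim{\rm Beta}(j/2,(N-j)/2)$, where $j$ is its rank. In particular $Q=O_P(M/N)$. In a regular sequence $\|G\|\le\|G_I\|=O_P(1/N)$.

We need the change in $Q$ when $R$ is replaced by $R'=R+E$. Use primes for the new quantities, and let
\begin{equation}
\omega_\perp=({\bf 1}-P)\omega,\qquad f=E^T\omega_\perp,\qquad \eta=\|E\|_F\|G\|^{1/2}\le\tfrac12 .
\end{equation}
Since $\omega=R'v+\omega_\perp-Ev$, we have $1-Q'=|\omega_\perp-Ev|^2-|P'(\omega_\perp-Ev)|^2$. That is,
\begin{equation}
Q'-Q=2f\cdot v+|P'\omega_\perp|^2-2P'\omega_\perp\cdot Ev-|({\bf 1}-P')Ev|^2 .
\end{equation}
Here $|P'\omega_\perp|^2=f^TG'f$. On the range of $\Gamma$ we have $|Eu|\le\eta|Ru|$. This gives $|Ev|\le\eta\sqrt Q$ and $(1+\eta)^{-2}G\le G'\le(1-\eta)^{-2}G$. Hence
\begin{equation}\label{pert}
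Q'-Q=2f\cdot v+f^TGf+O\Big(\eta\,f^TGf+\eta\sqrt{Q\,f^TGf}+\eta^2Q\Big).
\end{equation}

We also need, for a matrix $W$ independent of $\omega$,
\begin{equation}\label{quad}
\av{(\omega\cdot W\omega-\tr W/N)^4}_\omega^{1/4}\le3\|W\|_F/N .
\end{equation}
To see this, take $W$ symmetric and traceless, and write a standard normal vector as $g=|g|\omega$. Then use $\av{(g\cdot Wg)^4}\le60\|W\|_F^4$ and $\av{|g|^8}\ge N^4$.

Now let all $d_m=d\ge1$, let $M+d\le(1-c)N$, and put $\mu=\min(M,d)$. Assume that the sequence is regular, that the second stage model is correct, and that $M\mu^2=o(N^2)$. Take $\Gamma=B$, and let $E$ have columns $-x_m(L_m-{\bf 1})\omega$. Then $R'$ has columns $Nr_m/(N-d)+x_m\omega$. The $r_m$ are orthogonal to $\omega$, so the rank one update formula gives
\begin{equation}\label{usual}
\cu=\big(1+O(1/N)\big)\frac{NQ'}{1-Q'} .
\end{equation}

The matrix $L_m-{\bf 1}$ has $d$ eigenvalues $-1$ and $N-d$ eigenvalues $d/(N-d)$. Its trace is zero, its norm is $O(1)$, and the sum of the absolute values of its eigenvalues is $2d$. Consequently $\tr({\bf 1}-P)(L_m-{\bf 1})=O(\mu)$. By Eq.~(\ref{quad}) the $L^4$ norm of $|(L_m-{\bf 1})\omega|$ is $O(\sqrt{d/N})$, and that of $\omega_\perp\cdot(L_m-{\bf 1})\omega$ is $O(\rho)$, where
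\begin{equation}
\rho=(\mu+\sqrt d)/N .
\end{equation}
Also $\av{x_m^4}=3\av{(\omega\cdot H_m\omega)^{-2}}=O(1)$ by Eq.~(\ref{x}). The Cauchy--Schwarz and Markov inequalities now give
\begin{equation}
\eta^2=O_P(Md/N^2),\qquad f^TGf=O_P(\rho^2M/N),\qquad |f\cdot v|\le\sqrt{Q\,f^TGf}=O_P(\rho M/N).
\end{equation}
We have $Md/N^2\le\mu/N\le\rho$, and our assumption implies $\rho\sqrt M\to0$. So Eq.~(\ref{pert}) applies with probability tending to one, and
\begin{equation}
N(Q'-Q)=O_P(\rho M)=o_P(\sqrt M).
\end{equation}
Suppose $p\le(1-c)M$. Every subsequence then has a further subsequence along which $(NQ-M+p)/\sqrt M$ has a continuous limit law, either normal or a shifted and scaled $\chi^2$. Moreover $Q$ stays away from one in probability. With Eq.~(\ref{usual}) this proves part (a) below.

For part (b), take $j=0$ and $j=\min(d,M-1)$ in the second example of Sec.~\ref{sec:ex}. Both sequences are regular, by Appendix~I. If $M\mu^2/N^2$ is bounded below, then $M\to\infty$, and the centers in Eq.~(\ref{center}) differ by at least $\mu/N$. The fluctuations are asymptotically normal and of size $M^{-1/2}$, by Eq.~(\ref{var}). Comparing the two distribution functions midway between the centers finishes the proof.

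\begin{theorem}\label{th2}
Let $N\to\infty$, with all $d_m=d\ge1$ and $M+d\le(1-c)N$. Put $\zeta=M\min(M,d)^2/N^2$. Measure the distance between laws by the largest difference of their distribution functions.

(a) Suppose $\zeta\to0$. For every regular sequence and every correct second stage model with $p\le(1-c)M$, the distance between the law of $\cu$ and Hotelling's distribution with $M-p$ degrees of freedom tends to zero.

(b) Suppose $\liminf\zeta>0$. There are two regular sequences with a correct second stage model and $p=0$, in which the data of each first stage fit have the same distribution, but the distance between the two laws of $\cu$ has positive lower limit. The distance tends to one if $\zeta\to\infty$.
\end{theorem}

Part (b) rules out calibrating $\cu$ by any factor or table that depends only on $N$, $M$, $d$ and the distributions of the separate fits. The joint covariance matrices in the example are singular, but this is inessential. By continuity we can mix each fit's standardized data with a little independent noise, in an amount depending on $N$. The theorem does not address resampling with remade covariance matrices.

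\section{Correcting the second stage}

The difficulty with $\cu$ is that the $r_m$ are residuals about the fitted values $\hat\theta_m$. The columns of $R(\theta)$ are residuals about the hypothesized values. They are easy to compute, since
\begin{equation}
\frac{N-d_m}{N}R_m(\theta)=r_m+\sqrt N(\hat\theta_m-\theta_m)H_m\omega .
\end{equation}
We therefore base the second stage on $Q_\Gamma(A\phi)$.

Let $b_j(\alpha)$ be the upper $\alpha$ point of ${\rm Beta}(j/2,(N-j)/2)$, with $b_0=0$. For $p\ge1$ let $B_1$ be defined like $B$, using all the columns of $A$ except the first. Fix $0<\delta<\alpha<1$. With all $Q$'s evaluated at $\theta=A\phi$, the prescription is:
\begin{enumerate}
\item Let $\cal R$ be the set of $\phi$ with $Q_I\le b_M(\delta/2)$ and $Q_I-Q_B\le b_p(\delta/2)$.
\item Reject the second stage model unless some $\phi\in{\cal R}$ has $Q_B\le b_{M-p}(\alpha-\delta)$.
\item As a confidence set for $\phi_1$, report its values over those $\phi\in{\cal R}$ with $Q_{B_1}-Q_B\le b_1(\alpha-\delta)$.
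\end{enumerate}

At the true $\phi$, each of the four statistics has the form $\omega\cdot P\omega$ for an orthogonal projection $P$ that depends only on $X$. The ranks are at most $M$, $p$, $M-p$ and $1$, with equality when $R$ has rank $M$. Given $X$, the statistic has the beta law corresponding to its rank. That law increases stochastically with the rank.

The rank of $R$ is almost surely $M$ if $\Omega$ is nonsingular and $M+d\le N$. Indeed, given the $Z$'s and the other $e$'s, the column $R_m$ has a density on a space of dimension at least $M$, and so avoids the span of the other columns. A union bound gives the rest of the following statement.

\begin{theorem}\label{th3}
In the setting of Sec.~\ref{sec:problem}, let $M<N$ and let the second stage model be correct. For any correlations between the fits, the test rejects with probability at most $\alpha$, and the confidence set covers $\phi_1$ with probability at least $1-\alpha$.

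If $R$ has rank $M$ almost surely, then at the true $\phi$ the statistics $Q_I$, $Q_I-Q_B$, $Q_B$ and $Q_{B_1}-Q_B$ have exactly the laws ${\rm Beta}(j/2,(N-j)/2)$ with $j=M$, $p$, $M-p$ and $1$. In particular, for $p\ge1$ the set $\{\phi:Q_I-Q_B\le b_p(\alpha)\}$ has coverage exactly $1-\alpha$.
\end{theorem}

For a nonlinear second stage model $\theta(\phi)$, the same argument shows that rejecting when $\inf_\phi Q_I(\theta(\phi))>b_M(\alpha)$ has level at most $\alpha$.

\section{Comparison to fits with known covariance}

It remains to see what this validity costs. Throughout this section the sequence is regular, $p$ is fixed, $M=o(N)$, $d\le(1-c)N$, and the eigenvalues of $C$ lie in $[c,1/c]$. The $d_m$ may differ.

Put $\tau=\sqrt N(\theta^0-A\phi)$. It lies in the space $\cal T$ spanned by $\theta^0$ and the columns of $A$, which has dimension at most $p+1$. All bounds below are uniform in $\tau\in{\cal T}$. For a quantity linear in $\tau$ this follows by bounding it on an orthonormal basis. In this way Eq.~(\ref{ids}) and the uniformity of $\omega$ give
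\begin{equation}\label{basic}
|R\tau|=O_P(\sqrt N|\tau|),\qquad s\cdot\tau=O_P(|\tau|),\qquad N\tau^TG_\Gamma s=O_P(|\tau|).
\end{equation}
The first bound and the Cauchy--Schwarz inequality also give
\begin{equation}\label{coercive}
|\tau|^2\le O_P(1)\,N\tau^TG_I\tau .
\end{equation}

\emph{Distant parameters are excluded.} We have $R(A\phi)=R+E$, where $E$ has columns $\tau_mL_m\omega$ and $\|L_m\|\le1/c$. By Eq.~(\ref{quad}), $\sum_m\tau_m^2\,\omega\cdot L_m\omega=(1+o_P(1))|\tau|^2$. Projecting $\omega$ on the single vector $(R+E)\tau$ gives
\begin{equation}
\sqrt{Q_I(A\phi)}\ge\frac{(1-o_P(1))|\tau|-O_P(1)}{O_P(\sqrt N)+|\tau|/c}.
\end{equation}
Since $b_M(\delta/2)=O(M/N)\to0$, we conclude that $|\tau|^2=O_P(M)$ throughout $\cal R$.

\emph{Nearby, the statistics are quadratic.} Let $|\tau|^2=O(M)$ and apply Eq.~(\ref{pert}). Here $\eta=O_P(|\tau|/\sqrt N)=o_P(1)$, and
\begin{equation}
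f_m=\tau_m\,\omega\cdot({\bf 1}-P)L_m\omega=\tau_m(1+\bar\xi_m+\xi_m),\qquad \bar\xi_m=-\tr(PL_m)/N .
\end{equation}
The numbers $\bar\xi_m$ do not depend on $\omega$ and are at most $M/cN$ in size. By Eq.~(\ref{quad}), $\av{\xi_m^2}=O(1/N)$. Hence $|f-\tau|=o_P(|\tau|)$ and $Nf^TGf=N\tau^TG\tau+o_P(|\tau|^2)$.

The linear term needs more care. The vector $\bar f$ with components $\tau_m\bar\xi_m$ depends only on $X$. Given $X$, the variable $N\bar f\cdot v$ has mean zero and variance $N\bar f^TG\bar f=o_P(|\tau|^2)$. For the other part use $|v|^2\le\|G\|Q=O_P(M/N^2)$, which gives $N\sum_m\tau_m\xi_mv_m=O_P(|\tau|\sqrt{M/N})$. Finally, $N$ times the remainder in Eq.~(\ref{pert}) is $O_P(|\tau|^2\sqrt{M/N})$. Collecting terms,
\begin{equation}\label{local}
NQ_\Gamma(A\phi)=N(s+\tau)^TG_\Gamma(s+\tau)+o_P(1+|\tau|^2).
\end{equation}

\emph{The quadratic form is large enough.} For a deterministic vector $t$ let $u=\Gamma(\Gamma^TC\Gamma)^{-1}\Gamma^Tt$, so that $t\cdot u=u^TCu$. Appendix~II shows that $|Ru|$ has standard deviation $O(\sqrt M|u|)$. With Eq.~(\ref{ids}) this gives $|Ru|^2\le(1+o_P(1))N\,u^TCu$. Since $(t\cdot u)^2\le|Ru|^2\,t^TG_\Gamma t$,
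\begin{equation}\label{info}
N\,t^TG_\Gamma t\ge(1-o_P(1))\;t^T\Gamma(\Gamma^TC\Gamma)^{-1}\Gamma^Tt .
\end{equation}

\emph{Error bars.} Suppose the model is correct, with true value $\phi^0$. Then $G_B\tau=0$. Also $Ns^T(G_I-G_B)s=O_P(1)$ and $Nb_p(\delta/2)=O(1)$. By Eqs.~(\ref{coercive}) and (\ref{local}), the second condition defining $\cal R$ forces $|\tau|=O_P(1)$.

The matrix $G_{B_1}-G_B$ equals $aa^T$ for a vector $a$ orthogonal to all columns of $A$ except the first, $A_1$. Let $z_\alpha$ be the upper $\alpha$ point of the standard normal law. By Eq.~(\ref{local}), every $\phi_1$ in the confidence set satisfies
\begin{equation}
\big|\sqrt N\,a\cdot s+N(a\cdot A_1)(\phi_1^0-\phi_1)\big|\le z_{(\alpha-\delta)/2}+o_P(1).
\end{equation}
Put $V=(A^TC^{-1}A)^{-1}$. The Schur complement formula gives $A_1^TB_1(B_1^TCB_1)^{-1}B_1^TA_1=1/V_{11}$. So Eq.~(\ref{info}) yields $N(a\cdot A_1)^2=NA_1^TG_{B_1}A_1\ge(1-o_P(1))/V_{11}$.

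\emph{Power.} Now let $M\to\infty$, and suppose the model is wrong by an amount
\begin{equation}\label{Lambda}
\Lambda=\min_\phi\ \tau^TC^{-1}\tau,\qquad \Lambda/\sqrt{2M}\to\kappa<\infty .
\end{equation}
Both $NQ_I(\theta^0)$ and $Nb_M(\delta/2)$ are $M+O_P(\sqrt M)$. By Eqs.~(\ref{basic}), (\ref{coercive}) and (\ref{local}), the first condition defining $\cal R$ forces $|\tau|^2=O_P(\sqrt M)$. The vector $B^T\tau$ does not depend on $\phi$, and $\tau^TB(B^TCB)^{-1}B^T\tau=\Lambda$. So Eqs.~(\ref{local}) and (\ref{info}) give, throughout $\cal R$,
\begin{equation}
NQ_B(A\phi)\ge NQ_B(\theta^0)+\Lambda-o_P(\sqrt M).
\end{equation}
Since $(NQ_B(\theta^0)-M)/\sqrt{2M}$ is asymptotically standard normal, we have the following.

\begin{theorem}\label{th4}
Consider a regular sequence with $p$ fixed, $M=o(N)$, $d\le(1-c)N$, and the eigenvalues of $C$ in $[c,1/c]$.

(a) If the second stage model is correct and $p\ge1$, the confidence set for $\phi_1$ lies in an interval of half width $\big(z_{(\alpha-\delta)/2}+o_P(1)\big)\sqrt{V_{11}/N}$.

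(b) If $M\to\infty$ and Eq.~(\ref{Lambda}) holds, the lower limit of the probability of rejection is at least $\Phi(\kappa-z_{\alpha-\delta})$, where $\Phi$ is the standard normal distribution function.
\end{theorem}

Here $V_{11}/N$ is the true variance of the best fixed linear unbiased combination of the first stage parameters. Likewise $\Phi(\kappa-z_\alpha)$ is the limiting power of the $\chi^2$ test for Gaussian inputs with known covariance matrix $C/N$. Both benchmarks are approached as $\delta\to0$. The theorem includes the range $N^{2/3}\ll M\ll N$ with $d$ proportional to $N$, where $\cu$ cannot be calibrated by any table. When $M$ is proportional to $N$, Theorem~\ref{th3} still applies, but we have not determined the efficiency of the procedure. None of our results covers autocorrelated samples.

\section*{Appendix I}

We show that $\Omega\ge c\,{\bf 1}$ and $M+d\le(1-c)N$ imply Eq.~(\ref{reg}). The factors $N/(N-d_m)$ are at least one, so it suffices to treat the matrix $R_0$ with columns $H_me_m$. We use a net argument with random rounding, as in Ref.~\cite{Livshyts}. Below, $K\ge1$ denotes constants depending only on $c$.

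Write $e_m=e'_m+\sqrt c\,e''_m$, where the $e''_m$ are independent standard normal vectors, independent of the $e'$'s and the $Z$'s. Condition on the latter, and fix $u$ with $1/2\le|u|\le3/2$. Then $R_0u$ is Gaussian with covariance $c\sum_mu_m^2H_m$. The matrix $\sum_mu_m^2H_m/|u|^2$ has eigenvalues in $[0,1]$ and trace at least $N-d$. So at least $j=\lceil M+cN/2\rceil$ of its eigenvalues are $c/2$ or more. Projecting on $j$ such directions and bounding the density gives
\begin{equation}
{\rm Prob}\big(|R_0u|\le2t\sqrt N\big)\le(Kt)^j .
\end{equation}

Fix $L\ge1$ and $0<t\le1/2$. With probability at least $1-L^{-2}$ we have $\|R_0\|_F^2\le L^2MN$. Suppose this holds and some unit vector $u$ has $|R_0u|\le t\sqrt N$. Round its coordinates, independently and without bias, to adjacent multiples of $t/(L\sqrt M)$. The result $u'$ is within $1/2$ of $u$, and the mean of $|R_0(u'-u)|^2$ is at most $t^2N$. So some lattice point with $1/2\le|u'|\le3/2$ has $|R_0u'|\le2t\sqrt N$.

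By a volume count there are at most $(9L/t)^M$ such points. The probability that the smallest singular value of $R_0$ is at most $t\sqrt N$ is therefore bounded by
\begin{equation}
L^{-2}+(9LK)^N\,t^{cN/2}.
\end{equation}
Choosing $L$ large and then $t$ small proves Eq.~(\ref{reg}).

The second example of Sec.~\ref{sec:ex} needs a separate check when $j>0$. Let $Y$ be the matrix of the $e_m$ with the common columns projected out. It is a standard normal $(N-d')\times M$ matrix in a suitable basis, so $S=Y^TY/N$ has eigenvalues in $[1/K,K]$ with probability tending to one \cite{DSz}. We have $R_0=YW$ with $W$ block upper triangular.

The first diagonal block of $W$ is the inverse of the leading $(j+1)\times(j+1)$ block of $S$, with columns rescaled to give a unit diagonal. The second is the identity. The off-diagonal block is minus the inverse of the leading $j\times j$ block of $S$ times a submatrix of $S$, with a zero row added. These blocks and the inverses of the diagonal ones have bounded norm. Hence $\|W^{-1}\|=O_P(1)$, and the sequence is regular.

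\section*{Appendix II}

We bound the standard deviation of $|Ru|$ for fixed $u$ and $d\le(1-c)N$. With $Z^+=(Z^TZ)^{-1}Z^T$, the differential of a residual vector is
\begin{equation}
{\rm d}(He)=H\,{\rm d}e-H\,{\rm d}Z\,Z^+e-(Z^+)^T{\rm d}Z^THe .
\end{equation}
The gradient of $|Ru|$ with respect to $X$ therefore has length at most
\begin{equation}
\frac1c\sum_m|u_m|\big(1+2\|Z_m^+\|\,|e_m|\big).
\end{equation}
For a standard normal $N\times j$ matrix $Z$ with $j\ge2$ and $N-j\ge4$, Proposition~10.4 of Ref.~\cite{HMT} implies that $\|Z^+\|$ exceeds $3t\sqrt N/(N-j+1)$ with probability at most $t^{-(N-j)}$, for all $t\ge1$. Removing columns does not increase $\|Z^+\|$. Thus $\av{\|Z_m^+\|^2}=O(1/N)$ for every $m$. As $e_m$ is independent of $Z_m$, the gradient has $L^2$ norm $O(\sum_m|u_m|)=O(\sqrt M|u|)$.

The function $|Ru|$ is locally Lipschitz except where some $Z_m$ loses rank. That set is algebraic of codimension at least two, so almost every coordinate line misses it. The Gaussian Poincar\'e inequality therefore applies, and the standard deviation of $|Ru|$ is $O(\sqrt M|u|)$.

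\end{document}
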